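# The Exact Generalization Guarantee of the Conditional Value-at-Risk in ν-Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeda and Sugiyama (2008) showed that extended ν-support vector classification minimizes the conditional value-at-risk (CVaR) of the margin error. They bounded the generalization error of every hyperplane with negative CVaR $\phi$ by $\nu$ plus an excess term. Later margin bounds reduce this term but do not remove it. We determine the best possible bound of this kind, including its leading constant. For $m$ samples in a ball of radius $R$ and $s=m\phi^2/R^2$, the error is at most $\max\{\nu,(2+o(1))\log s/s\}$. More precisely, an error $p>\nu$ satisfies $p\le(\psi(\nu/p)+o(1))\log s/s$ for an explicit function $\psi$ with values in $[1,2]$, and this is attained at every ratio $\nu/p$. We also prove that the empirical CVaR converges uniformly at the optimal dimension-free rate $R\sqrt{\log(e/\nu)/(\nu m)}$, for all $\nu$ simultaneously.

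## 1. Introduction

In ν-support vector classification (ν-SVC), the parameter $\nu$ bounds the fraction of training samples that violate the margin (Schölkopf et al., 2000). Perez-Cruz et al. (2003) made small values of $\nu$ admissible through a non-convex extension, Eν-SVC. Takeda and Sugiyama (2008) identified its objective with the *conditional value-at-risk* (CVaR), the mean of the worst $\nu$-fraction of the margin errors. They then justified the method by a generalization bound that decreases with the CVaR.

Their bound comes from a margin bound at a single threshold. Such bounds are now known up to constant factors (Grønlund et al., 2020; Larsen & Schalburg, 2025), and they necessarily exceed $\nu$. The CVaR, however, describes a whole tail of the margin distribution. This raises two questions. What generalization error does a given CVaR really guarantee? How accurately does the training CVaR reflect the CVaR of unseen samples? We answer both, with optimal leading constants.

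Section 2 reviews the setting and the existing bounds. Section 3 shows that Eν-SVC nearly minimizes the population CVaR and gives our main result, Theorem 2. Section 4 shows that the leading terms cannot be improved, and Section 5 concludes. Complete proofs are in the Appendix.

## 2. Support Vector Classification and CVaR

This section fixes the notation and reviews earlier results.

### 2.1. Classification Problem

Let $(\boldsymbol x_i,y_i)$, $i=1,\dots,m$, be i.i.d. samples from a distribution $P$, with $y_i\in\{\pm1\}$. The inputs lie in the centered ball of radius $R$ in a separable Hilbert space, so kernel classifiers are included. We write $P_m$ for the empirical distribution and $Q[\cdot]$ for expectation under $Q$. We consider $h(\boldsymbol x)=\mathrm{sign}(\langle\boldsymbol w,\boldsymbol x\rangle+b)$ with parameters in
$$\mathcal H:=\{(\boldsymbol w,b):\|\boldsymbol w\|=1,\ |b|\le R\}.$$
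A larger $|b|$ gives a constant classifier, and Takeda and Sugiyama make the same restriction in their proof. The generalization error is $R[h]:=P(h(\boldsymbol x)\ne y)$, and the *margin error* is $f:=-y(\langle\boldsymbol w,\boldsymbol x\rangle+b)$.

Logarithms are natural, $z^\pm:=\max\{\pm z,0\}$, and $C\ge1$ denotes a universal constant that may change between occurrences.

### 2.2. Eν-SVC as CVaR Minimization

For $\nu\in(0,1]$, the CVaR $\phi^Q_{1-\nu}(\boldsymbol w,b)$ of $f$ under $Q$ has the standard representations (see Rockafellar & Uryasev, 2002)
$$\nu\phi^Q_{1-\nu}=\min_t\{\nu t+Q[(f-t)^+]\}=\max\{Q[af]:0\le a\le1,\ Q[a]=\nu\}.\tag{1}$$
It is non-increasing in $\nu$. The minimum is attained at some $t\in[-2R,2R]$ with $Q(f>t)\le\nu$. For $\nu<1$ one may take the $(1-\nu)$-quantile of $f$, called the *value-at-risk* (VaR). We write $\phi_{1-\nu}$ and $\alpha_{1-\nu}$ for the CVaR and VaR under $P_m$.

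Eν-SVC minimizes $\phi_{1-\nu}(\boldsymbol w,b)$ subject to $\|\boldsymbol w\|=1$ (Takeda & Sugiyama, 2008, Theorem 1). The problem reduces to a convex one when its optimal value is negative.

### 2.3. Existing Bounds

Suppose $\phi:=\phi_{1-\nu}(\boldsymbol w,b)<0$, and put $s:=m\phi^2/R^2$. Theorem 3 of Takeda and Sugiyama (2008) gives, with probability at least $1-\delta$ and for all such hyperplanes,
$$R[h]\le\nu+C\sqrt{\frac{(R^2+1)^2\log(2m)}{m\phi^2}+\frac{\log(2/\delta)}m}.\tag{2}$$
The best uniform margin bound is that of Larsen and Schalburg (2025). Substituting it into the same argument gives, for fixed $\delta$ and $s\ge1$,
$$R[h]\le\nu+O\left(\sqrt{\frac{\nu\log(e/\nu)}s}+\frac{\log(es)}s\right).\tag{3}$$
If only the fraction of samples below one margin is known, both additional terms are necessary (Grønlund et al., 2020). Earlier relative-entropy margin bounds were obtained by PAC-Bayesian methods (Langford & Shawe-Taylor, 2002).

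For the CVaR itself, the uniform bound of Lee et al. (2020) has order $R/(\nu\sqrt m)$ on $\mathcal H$. The better scale $1/\sqrt{\nu m}$ is known for finite classes (e.g., Mansouri, 2026), and Mhammedi et al. (2020) give PAC-Bayesian bounds. On a related problem, Li et al. (2026) give nearly tight dimension-free Rademacher bounds for sparsely activated networks.

## 3. Sharp Justification of the CVaR Criterion

We first compare the empirical and population CVaR, and then bound the generalization error. Fix $\delta\in(0,1)$, and for $\nu\in(0,1]$ let
$$\ell(\nu):=\log\frac{3+\log(1/\nu)}\delta,\qquad
\varepsilon_\nu:=R\,\frac{\sqrt{2\log(1/\nu)}+C\sqrt{\ell(\nu)}}{\sqrt{\nu m}}.$$

### 3.1. Eν-SVC as Population CVaR Minimization

**Theorem 1** *With probability at least $1-\delta$, for all $(\boldsymbol w,b)\in\mathcal H$ and all $\nu\in(0,1]$,*
$$-2\varepsilon_\nu\le\phi^P_{1-\nu}(\boldsymbol w,b)-\phi_{1-\nu}(\boldsymbol w,b)\le\varepsilon_\nu.$$

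The bound contains neither the dimension nor any logarithm of $m$, and no relation between $\nu$ and $m$ is assumed. It follows that a minimizer of $\phi_{1-\nu}$ over $\mathcal H$ minimizes $\phi^P_{1-\nu}$ over $\mathcal H$ up to $3\varepsilon_\nu$. This remains true in the non-convex range and when $\nu$ is chosen from the data.

### 3.2. Justification When the CVaR Is Negative

Let $\omega(r):=r\log r-r+1$, with $\omega(0)=1$, and define
$$\psi(\theta):=\sup_{0\le r<\theta}\frac{(1-r/\theta)^2}{\omega(r)},\qquad 0<\theta\le1.$$
This function is non-decreasing. For $\theta<1$ we have $1\le\psi(\theta)\le1/\omega(\theta)$, so $\psi(0+)=1$. On $[0,1]$ we have $\omega(r)\ge(1-r)^2/2$, with asymptotic equality as $r\to1$, so $\psi(1-)=\psi(1)=2$.

**Theorem 2** *With probability at least $1-\delta$, for all $(\boldsymbol w,b)\in\mathcal H$ with $p:=R[h]>0$ and all $\theta\in(0,1]$,*
$$-\phi_{1-\theta p}(\boldsymbol w,b)\le\frac R{\sqrt{pm}}\left(\sqrt{\psi(\theta)\log\frac1p}+\frac C\theta\sqrt{\ell(p)}\right).\tag{4}$$

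Solving for $p$ gives the replacement for (2).

**Corollary 3** *On the event of Theorem 2, whenever $\phi=\phi_{1-\nu}(\boldsymbol w,b)<0$ and $s=m\phi^2/R^2\ge1$,*
$$R[h]\le\max\left\{\nu,\ \frac{\big(\sqrt{2\log s}+C\sqrt{\ell(1/s)}\big)^2}s\right\}.\tag{5}$$
*Moreover, either $R[h]\le\nu$ or*
$$R[h]\le\left(\psi\Big(\frac\nu{R[h]}\Big)+o(1)\right)\frac{\log s}s,\tag{6}$$
*where $o(1)$ depends only on $s$ and $\delta$ and tends to zero as $s\to\infty$.*

For fixed $\delta$, the right sides of (3) and (5) have the same order, but their excesses over $\nu$ do not. To certify $R[h]\le(1+\epsilon)\nu$ by (3), one needs $s$ of order $\epsilon^{-2}\log(e/\nu)/\nu$. By (5), $s\ge(2+o(1))\log(1/\nu)/\nu$ already certifies $R[h]\le\nu$, where $o(1)$ refers to $\nu\to0$. Beyond this threshold, $\nu$ bounds the test error just as it bounds the fraction of margin violations. For extremely small $\delta$, the confidence term of Larsen and Schalburg can be smaller than ours.

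### 3.3. Justification When the CVaR Is Non-Negative

In the non-convex range, Takeda and Sugiyama (2008, Theorems 4 and 5) bound $R[h]$ from above or below according to the sign of the VaR. Theorem 1 covers both cases with one inequality.

**Corollary 4** *On the event of Theorem 1, for all $(\boldsymbol w,b)\in\mathcal H$ and $\nu\in(0,1)$, the error $p=R[h]$ satisfies*
$$\alpha_{1-\nu}(\boldsymbol w,b)\,(\nu-p)\le2\nu\varepsilon_\nu+p\,\varepsilon_p,$$
*where $p\,\varepsilon_p:=0$ if $p=0$.*

For negative VaR and fixed $\delta$, this recovers the order of the Larsen–Schalburg bound. For positive VaR it bounds $R[h]$ from below.

### 3.4. Origin of the Improvement

Integrating a margin bound over thresholds charges the full norm of $\boldsymbol w$ at every scale. Our proof charges it once. We reveal a data-dependent $\boldsymbol w$ at increasing resolution, and pay for the information at each resolution with the variance it removes. Each sample is examined when it first becomes nearly certain to lie in the tail.

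Several ingredients have precedents. Multiscale information bounds are due to Asadi et al. (2018), and measuring information about sample selectors follows Steinke and Zakynthinou (2020). Lemma 7 is a form of the optimality condition of rate–distortion theory (Berger, 1971). It is close to the decompositions of Eldan (2020), who also weights directions unequally. Hanneke and Kontorovich (2026) trade entropy against the variance of a separator for hard-margin SVC.

## 4. Optimality of the Bounds

The leading term of (4) is attained for every $\theta$. Like the lower bound of Grønlund et al. (2020), the construction uses orthogonal inputs that happen to be under-sampled.

**Theorem 5** *Fix $\theta\in(0,1]$ and $\epsilon\in(0,1)$. Let $m\to\infty$ and $p=p_m\to0$ with $pm/\log(1/p)\to\infty$. There are distributions with inputs in the ball of radius $R$ in $\mathbb R^m$ such that, with probability tending to one, some $(\boldsymbol w,0)\in\mathcal H$ satisfies*
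$$R[h]=p\qquad\text{and}\qquad-\phi_{1-\theta p}(\boldsymbol w,0)\ge(1-\epsilon)R\sqrt{\frac{\psi(\theta)\log(1/p)}{pm}}.$$

With $\nu=\theta p$, these hyperplanes have $p\ge((1-\epsilon)^2\psi(\theta)-o(1))\log s/s$. Hence $\psi$ cannot be lowered in (6) at any ratio $\theta<1$. Letting $\theta\uparrow1$ shows that the constant 2 in (5) is optimal. For $\theta=1$ we have $\phi^P_{1-p}\ge0$, so the term $\sqrt{2\log(1/\nu)}$ in the upper bound of Theorem 1 is optimal too.

## 5. Conclusions

We determined, to first order, the generalization error that an empirical CVaR guarantees uniformly over hyperplanes. The excess over $\nu$ vanishes beyond an explicit threshold, and below it the worst case is described by $\psi$.

We do not claim that the lower-order terms, or the factor 2 on the left side of Theorem 1, are optimal. Theorem 5 concerns bounds that hold for all hyperplanes, as (2) does. The particular output of Eν-SVC may do better, as the output of homogeneous hard-margin SVC does (Hanneke & Kontorovich, 2026).

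## A. Proof of Theorems 1 and 2

By scaling, we take $R=1$ throughout the Appendix. For $\lambda>0$ and $z>0$, let
$$g_\lambda(z):=\min_{r\ge0}\Big\{rz+\frac{z^2\omega(r)}\lambda\Big\}=\frac{z^2}\lambda\big(1-e^{-\lambda/z}\big),\tag{7}$$
and put $g_\lambda(0):=0$. This function is non-decreasing and satisfies $z-\lambda/2\le g_\lambda(z)\le z$. It is 1-Lipschitz, since $g_\lambda'(z)\le1$ is equivalent to $\tanh(\lambda/(2z))\le\lambda/(2z)$.

Both theorems follow from the next lemma, which is proved in Appendix D.

**Lemma 6** *Fix $p\in(0,1]$, $\lambda>0$ and $\delta\in(0,1)$. Put*
$$k=pm,\quad L=\log\frac1p,\quad M=\lceil L\rceil+4,\quad\ell_0=\log\frac{16M^2}\delta,\quad\Lambda=(\sqrt L+C\sqrt{\ell_0})^2.$$
*Each of the following holds with probability at least $1-\delta$, simultaneously for all $(\boldsymbol w,b)\in\mathcal H$, $t\in[-2,2]$ and measurable $0\le a\le1$. Here $\xi:=f-t$.*

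*(a) If $P[a]\le p$ and $P_m(\xi>0)\le p$, then*
$$m\big(P[a\,g_\lambda(\xi^+)]-P_m[\xi^+]\big)\le E_\lambda:=\frac\Lambda\lambda+\frac{\lambda k}M+C\sqrt{k\ell_0}.$$

*(b) If $P_m[a]\le p$ and $P(\xi>0)\le p$, then*
$$m\big(P_m[a\xi^+]-P[\xi^+]\big)\le2\sqrt{2k\Lambda}+C\sqrt{k\ell_0}.$$

**A common event.** For each integer $j\ge0$, apply the lemma at $p_j:=e^{-\sqrt j}$ with confidence parameter $\delta/((M+1)(j+1)(j+2))$. Use (b), and use (a) for the $M$ values
$$\lambda=\frac2{c'}\sqrt{\frac\Lambda k},\qquad c'\in\Big\{\frac1{\sqrt M},\dots,\frac M{\sqrt M}\Big\}.$$
All these statements hold together with probability at least $1-\delta$.

Given $p\in(0,1]$, choose $j$ with $p_{j+1}<p\le p_j$ and use the parameters belonging to $p_j$. They satisfy
$$L\le\log(1/p),\qquad \ell_0\le C\ell(p),\qquad pm\le k\le(1+C/M)pm.$$
Given $c\in(0,\sqrt2]$, take the least $c'\ge c$ in the list. The corresponding $\lambda$ satisfies
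$$\frac{\lambda kc^2}4+E_\lambda\le\Big(c+\frac3{\sqrt M}\Big)\sqrt{k\Lambda}+C\sqrt{k\ell_0}\le\sqrt{pm}\Big(c\sqrt{\log(1/p)}+C\sqrt{\ell(p)}\Big).\tag{8}$$

**Theorem 1.** Take $p=\nu$. In (1), let $t$ be the minimizer for $P_m$ and $a$ the maximizer for $P$. Since $\xi\le g_\lambda(\xi^+)+\lambda/2$,
$$m\nu(\phi^P_{1-\nu}-\phi_{1-\nu})=m\big(P[a\xi]-P_m[\xi^+]\big)\le\lambda k/2+E_\lambda.$$
Now (8) with $c=\sqrt2$ gives the upper bound. Exchanging $P$ and $P_m$ and using (b) gives the lower bound.

**Theorem 2.** We may assume $\phi:=\phi_{1-\theta p}<0$. Let $t=-\rho$ be the empirical minimizer in (1) at level $\theta p$. Then $P_m[\xi^+]=\theta p(\rho+\phi)$, so $\rho>0$. Let $a$ be the indicator of misclassification. Where $a=1$ we have $\xi\ge\rho$, so (a) gives
$$-m\theta p\,\phi\le mp\big(\theta\rho-g_\lambda(\rho)\big)+E_\lambda.$$
By (7),
$$\theta\rho-g_\lambda(\rho)=\max_{r\ge0}\Big\{(\theta-r)\rho-\frac{\rho^2\omega(r)}\lambda\Big\}\le\frac{\lambda\theta^2\psi(\theta)}4.$$
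Apply (8) with $c=\theta\sqrt{\psi(\theta)}$ and divide by $m\theta p$. ∎

## B. Proof of Corollaries 3 and 4

**Corollary 3.** Let $p=R[h]$. We may assume $p>\max\{\nu,1/s\}$. For $\theta\in[\nu/p,1]$ we have $\phi_{1-\theta p}\le\phi$, so (4) gives
$$\sqrt{ps}\le\sqrt{\psi(\theta)\log s}+C\theta^{-1}\sqrt{\ell(1/s)}.$$
Taking $\theta=1$ proves (5). For (6), let $s\ge e$, $\theta_0=(\log s)^{-1/4}$ and $\theta=\max\{\nu/p,\theta_0\}$. The last term is then $o(\sqrt{\log s})$, and $\psi(\theta)\le\psi(\nu/p)+\psi(\theta_0)-1=\psi(\nu/p)+o(1)$. ∎

**Corollary 4.** Read $p\phi^Q_{1-p}$ as zero if $p=0$. The threshold $t=\alpha_{1-\nu}$ is optimal in (1) at level $\nu$ and feasible at level $p$. Hence
$$\alpha_{1-\nu}(\nu-p)\le\nu\phi_{1-\nu}-p\phi_{1-p}.$$
Using $t=0$ and the indicator of misclassification in (1) gives $\nu\phi^P_{1-\nu}\le P[f^+]\le p\phi^P_{1-p}$. The right side above is therefore at most
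$$\nu(\phi_{1-\nu}-\phi^P_{1-\nu})+p(\phi^P_{1-p}-\phi_{1-p})\le2\nu\varepsilon_\nu+p\,\varepsilon_p.\qquad∎$$

## C. Proof of Theorem 5

Let $L=\log(1/p)$, and fix $r\in(0,\theta)$ with $(1-r/\theta)^2/\omega(r)\ge(1-\epsilon)\psi(\theta)$. Put
$$K=\Big\lceil\frac{pm\,\omega(r)}{(1-\epsilon)L}\Big\rceil,\qquad d=\lfloor K/p\rfloor.$$
Then $K\to\infty$ and $d=o(m)$. Take orthonormal vectors $\boldsymbol e_0,\dots,\boldsymbol e_{d+1}$. Draw an index $l$ that equals each of $1,\dots,d$ with probability $p/K$ and equals $d+1$ otherwise. Draw an independent uniform label $y$, and set
$$\boldsymbol x=-y\big(\sqrt{1-\epsilon}\,\boldsymbol e_l+\sqrt\epsilon\,\boldsymbol e_0\big).$$

The number of occurrences of an index $l\le d$ is binomial with mean $\mu=pm/K\to\infty$. Call $l$ *light* if it occurs at most $r\mu$ times. With $j=\lfloor r\mu\rfloor$, Stirling's formula shows that this has probability at least
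$$\frac{((m-j)p/K)^j}{j!}\Big(1-\frac pK\Big)^m=e^{-(\omega(r)+o(1))\mu}=p^{1-\epsilon+o(1)}.$$
The expected number of light indices is thus at least $Kp^{-\epsilon+o(1)}$. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so the variance of this number is at most its mean. By Chebyshev's inequality, with probability tending to one there is a set $A$ of $K$ light indices.

Let $\boldsymbol w$ be the unit vector in the direction of $\sum_{l\in A}\boldsymbol e_l-c\,\boldsymbol e_0$, where $c=\sqrt{(1-\epsilon)/\epsilon}$. Then $f=0$ on $A$ and $f=-\rho$ elsewhere, with $\rho=\sqrt{(1-\epsilon)/(K+c^2)}$. The empirical mass of $A$ is at most $rp$, so
$$-\phi_{1-\theta p}\ge\rho\Big(1-\frac r\theta\Big)\ge\big((1-\epsilon)^{3/2}-o(1)\big)\sqrt{\frac{\psi(\theta)L}{pm}}.$$
Decreasing $c$ slightly changes the CVaR arbitrarily little, and makes $f>0$ on $A$ and $f<0$ elsewhere. Then $R[h]=p$. Renaming $\epsilon$ completes the proof. ∎

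## D. Proof of Lemma 6

We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information, and $\mathrm{kl}(\mu\|q)$ for the relative entropy of two Bernoulli laws.

### D.1. Revealing a Random Vector

**Lemma 7** *Let $W$ be a random vector with finitely many values, and let $D$ be positive definite, with $\|v\|_D^2:=\langle v,Dv\rangle$. There is a finite-valued $U$, jointly distributed with $W$, such that*
$$I(W;U)\le\tfrac12\mathbb E\|\mathbb E[W|U]-\mathbb EW\|_D^2$$
*and, for all $v$,*
$$\mathbb E\big[e^{\langle W-\mathbb E[W|U],v\rangle}\,\big|\,U\big]\le e^{\langle v,D^{-1}v\rangle/2}.$$

*Proof.* Let $\pi_0$ be the law of $W$, and let $\bar\pi$ denote the mean of a law $\pi$. The function
$$F(\pi):=\mathrm{KL}(\pi\|\pi_0)-\tfrac12\|\bar\pi-\bar\pi_0\|_D^2$$
is continuous on the simplex over the support of $\pi_0$, so the convex hull of its graph is compact. Hence some finite mixture $\pi_0=\sum_u\beta_u\pi_u$ minimizes $\sum_u\beta_uF(\pi_u)$. Let $U$ be the mixture label. The trivial mixture has value zero, which gives the first claim.

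Let $\pi$ be a component of positive weight, and let $\pi'\ll\pi$. For small $\epsilon>0$, split $\pi=\epsilon\pi'+(1-\epsilon)\pi''$. Per unit weight, this changes the objective by
$$\epsilon\big(\mathrm{KL}(\pi'\|\pi)-\tfrac12\|\bar\pi'-\bar\pi\|_D^2\big)+(1-\epsilon)\big(\mathrm{KL}(\pi''\|\pi)-\tfrac12\|\bar\pi''-\bar\pi\|_D^2\big).$$
The second term is $O(\epsilon^2)$, so minimality gives $\mathrm{KL}(\pi'\|\pi)\ge\frac12\|\bar\pi'-\bar\pi\|_D^2$. By the Gibbs variational formula,
$$\log\mathbb E_\pi e^{\langle W-\bar\pi,v\rangle}=\max_{\pi'}\{\langle\bar\pi'-\bar\pi,v\rangle-\mathrm{KL}(\pi'\|\pi)\}\le\tfrac12\langle v,D^{-1}v\rangle.\qquad∎$$

For $M\ge4$, define the resolutions $\sigma_j>0$ by
$$\sigma_j^2:=\frac{25}M\Big(1+\frac1M\Big)^{-j},\qquad j\ge0.$$

**Lemma 8** *Let fixed vectors $z_1,\dots,z_n$ and a finite-valued random vector $W$ lie in a Euclidean unit ball. There are finite-valued $U_0,U_1,\dots$ with the following properties. Write*
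$$\mathcal F_j=\sigma(U_0,\dots,U_j),\quad W_j=\mathbb E[W|\mathcal F_j],\quad I_j=I(W;\mathcal F_j),\quad I_{-1}=0,$$
*and $\Delta_i=\sup_{j\ge0}|\langle W-W_j,z_i\rangle|/\sigma_j$. Then:*

*(i) $\sum_{j\ge0}2\sigma_j^2(I_j-I_{j-1})\le1+2/M$.*

*(ii) $\mathbb E[e^{\langle W-W_j,v\rangle}|\mathcal F_j]\le e^{\sigma_j^2\|v\|^2/2}$ for all $v$.*

*(iii) $\sum_i\mathbb E((\Delta_i-u)^+)^2\le CnM^2e^{-u^2/2}$ for all $u\ge1$.*

*Proof.* Use coordinates in which $\frac1n\sum_iz_iz_i^\top$ is diagonal, with entries $\zeta_l$. Then $\sum_l\zeta_l\le1$. Put
$$d_{jl}=\max\Big\{1,\frac{\zeta_l}{M\sigma_j^2}\Big\},\qquad D_j=\sigma_j^{-2}\,\mathrm{diag}_l(d_{jl}).$$
Obtain $U_j$ by applying Lemma 7, with $D_j$, to the conditional law of $W$ given $U_0,\dots,U_{j-1}$. Since $d_{jl}\ge1$, (ii) follows.

Let $V_{jl}=\mathbb E(W-W_j)_l^2$, with $W_{-1}=\mathbb EW$. These numbers are non-increasing in $j$, and $\sum_lV_{-1,l}\le1$. For $j\ge0$, Lemma 7 and orthogonality of martingale increments give
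$$V_{jl}\le\sigma_j^2/d_{jl},\qquad2\sigma_j^2(I_j-I_{j-1})\le\sum_ld_{jl}(V_{j-1,l}-V_{jl}).$$
Since $d_{0l}=1$, summation by parts bounds the sum in (i) by
$$1+\sum_l\sum_{j\ge0}(d_{j+1,l}-d_{jl})V_{jl}.$$
Each summand is at most $\sigma_j^2/M$, and it vanishes unless $\sigma_{j+1}^2<\zeta_l/M$. The inner sum is thus at most $(1+1/M)^2\zeta_l/M\le2\zeta_l/M$. This proves (i).

For (iii), put $\epsilon=e^{-u^2/2}$. Write $\langle W-W_j,z_i\rangle/\sigma_j=Y_{ij}+Y'_{ij}$, where $Y_{ij}$ collects the coordinates with $\zeta_l\ge\epsilon\sigma_j^2$. A geometric sum gives
$$\frac1n\sum_{i,j}\mathbb E(Y'_{ij})^2\le\sum_lV_{-1,l}\sum_{j:\,\zeta_l<\epsilon\sigma_j^2}\frac{\zeta_l}{\sigma_j^2}\le(M+1)\epsilon.$$
By Lemma 7, $Y_{ij}$ is sub-Gaussian with variance proxy
$$\kappa_{ij}=\sum_{l:\,\zeta_l\ge\epsilon\sigma_j^2}z_{il}^2/d_{jl}\le1.$$
For each $l$, at most $1+(M+1)\log(M/\epsilon)$ indices $j$ satisfy $\zeta_l/M\le\sigma_j^2\le\zeta_l/\epsilon$. Over the indices with $\sigma_j^2<\zeta_l/M$, the values $1/d_{jl}$ sum to at most $M+1$. Hence $\sum_j\kappa_{ij}\le CM^2u^2$. If $\kappa_{ij}=0$ then $Y_{ij}=0$, and otherwise
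$$\mathbb E((|Y_{ij}|-u)^+)^2\le\int_0^\infty4v\,e^{-(u+v)^2/(2\kappa_{ij})}\,dv\le\frac{4\kappa_{ij}\epsilon}{u^2}.$$
Now (iii) follows from $((\Delta_i-u)^+)^2\le2\sum_j\big[((|Y_{ij}|-u)^+)^2+(Y'_{ij})^2\big]$. ∎

### D.2. An Inequality for Sample Selectors

**Lemma 9** *Let $p,L,M$ be as in Lemma 6. Let $q\in[1/M,1/2]$, $k=pqn$ and $\log M\le\ell_0\le k$. Consider arbitrarily dependent random elements $Z=(z_i,c_i)_{i\le n}$, $W$, $\chi\in\{0,1\}^n$ and $a\in[0,1]^n$. Assume that $W$ and the $z_i$ lie in the unit ball of a separable Hilbert space and that $|c_i|\le3$. Put $\xi_i=\langle W,z_i\rangle+c_i$, and suppose*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\chi|Z)\,\|\,\mathrm{Ber}(q)^n\big)\le\ell_0,\qquad\mathbb E\sum_i\chi_i\mathbf 1\{\xi_i>0\}\le k,\qquad\mathbb E\sum_iqa_i\le2k.$$
*Then, for every $\lambda>0$,*
$$\mathbb E\sum_i\big(qa_ig_\lambda(\xi_i^+)-\chi_i\xi_i^+\big)\le\frac{(\sqrt L+C\sqrt{\ell_0})^2}\lambda+C\sqrt{k\ell_0}.\tag{9}$$

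*Proof.* **Step 1: the filtration.** Lower every $c_i$ by a small $\epsilon>0$. Then approximate $Z$ and $W$ in probability by finite-valued functions of $Z$ and $W$, respectively, keeping the vectors in the unit ball and $|c_i|\le4$. The first hypothesis is preserved by convexity. For a close enough approximation, the second holds with $2k$ in place of $k$. The left side of (9) changes arbitrarily little. We may therefore assume that $Z$ and $W$ are finite-valued, that $|\xi_i|\le5$, and that the second hypothesis holds with $2k$.

Apply Lemma 8 conditionally on $Z$, generating the $U_j$ from $(Z,W)$ and fresh randomness. Include $Z$ in every $\mathcal F_j$, and let $I_j=I(W;\mathcal F_j|Z)$. Properties (i)–(iii) persist after averaging over $Z$. By data processing, $I(\chi;\mathcal F_j|Z)\le I_j$.

**Step 2: examining the selectors.** Let $T_1,\dots,T_n\in\{0,1,\dots,\infty\}$ be any stopping times of $(\mathcal F_j)$. Order the pairs $(j,i)$ lexicographically. Let $\mathcal G_{ji}$ be generated by $\mathcal F_j$ and the variables $\chi_{i'}\mathbf 1\{T_{i'}=j'\}$ with $(j',i')<(j,i)$. On $\{T_i=j\}$, define $\mu_i:=\mathbb E[\chi_i|\mathcal G_{ji}]$.

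The variables $\mathbf 1\{T_i=j\}(\chi_i-\mu_i)$ are martingale differences. Thus $\sum_{T_i<\infty}(\chi_i-\mu_i)c_i$ has mean zero, and
$$\mathbb E\Big\|\sum_{T_i<\infty}(\chi_i-\mu_i)z_i\Big\|^2\le\mathbb E\sum_{T_i<\infty}\mu_i=\mathbb E\sum_{T_i<\infty}\chi_i.$$
Since $\|W\|\le1$, it follows that
$$\Big|\mathbb E\sum_{T_i<\infty}(\chi_i-\mu_i)\xi_i\Big|\le\Big(\mathbb E\sum_{T_i<\infty}\chi_i\Big)^{1/2}.\tag{10}$$

For every $J\ge0$ we also have
$$\mathbb E\sum_{T_i\le J}\mathrm{kl}(\mu_i\|q)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\chi|\mathcal F_J)\,\|\,\mathrm{Ber}(q)^n\big)\le\ell_0+I_J.\tag{11}$$
To see the first inequality, add $\mathcal F_J$ to the conditioning in each $\mu_i$. By convexity this can only increase the left side. Given $\mathcal F_J$, the indices with $T_i\le J$ and their order are fixed, so the chain rule applies.

Multiply (11) by $2(\sigma_J^2-\sigma_{J+1}^2)$, sum over $J$, and use (i). This gives
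$$\mathbb E\sum_{T_i<\infty}2\sigma_{T_i}^2\mathrm{kl}(\mu_i\|q)\le B:=1+\frac{2+50\ell_0}M.\tag{12}$$

**Step 3: rare events.** Put $\eta=M^{-6}$, $A=\sqrt{12\log M}$ and $u=1+\sqrt{2L+10\log M}$. Then $\sqrt M\le u$ and $A+u\le C\sqrt M$. Since $np\le kM$, (iii) at level $u-1$ gives
$$\sum_i\Pr(\Delta_i>u)\le CkM^{-2}.\tag{13}$$

Suppose events $\mathcal E_i$ satisfy $\sum_i\Pr(\mathcal E_i)\le CkM^{-r}$ for some $r\ge2$. Take $u'=\sqrt{2L+(2r+6)\log M}$ in (iii), and use $(A+\Delta_i)^2\le2(A+u')^2+2((\Delta_i-u')^+)^2$. We obtain
$$\mathbb E\sum_i\mathbf 1_{\mathcal E_i}(A+\Delta_i)^2\le CrkM^{1-r}.\tag{14}$$
Suppose in addition that $T_i<\infty$ and $|\xi_i|\le2\sigma_{T_i}(A+\Delta_i)$ on $\mathcal E_i$. Pinsker's inequality, Cauchy–Schwarz, (12) and (14) then give
$$\mathbb E\sum_i\mathbf 1_{\mathcal E_i}|\mu_i-q|\,|\xi_i|\le C\sqrt{BrkM^{1-r}}.\tag{15}$$

**Step 4: the stopping times.** Let $\pi_{ij}=\Pr(\xi_i>0|\mathcal F_j)$. By (ii), $\mathbb E[\xi_i|\mathcal F_j]>A\sigma_j$ forces $\pi_{ij}\ge1-\eta$, and $\mathbb E[\xi_i|\mathcal F_j]<-A\sigma_j$ forces $\pi_{ij}\le\eta$. Hence
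$$\pi_{ij}<1-\eta\ \Rightarrow\ \xi_i\le\sigma_j(A+\Delta_i),\qquad\pi_{ij}>\eta\ \Rightarrow\ \xi_i\ge-\sigma_j(A+\Delta_i).\tag{16}$$

Let $J$ be the first index with $\sigma_J^2\le1/(kM)$. Since $k\ge1$, we have $\sigma_J^2\ge1/(2kM)$, and (i) gives $I_J\le2kM$.

Let $T_i^1$ be the first $j\le J$ with $\pi_{ij}\ge1-\eta$. For $r\ge2$, let $T_i^r$ be the first $j>T_i^{r-1}$, with no upper limit, at which $\pi_{ij}\le\eta$ if $r$ is even, or $\pi_{ij}\ge1-\eta$ if $r$ is odd. A time that does not occur is $\infty$. Call $i$ *detected* if $T_i^1<\infty$, and put $N_r=\sum_i\Pr(T_i^r<\infty)$.

The expected number of detected indices with $\xi_i\le0$ is at most $\eta N_1$. Hence $\mathbb E\sum_{\text{detected}}\chi_i\le2k+\eta N_1$. Combining (11) with
$$\mathrm{kl}(\mu\|q)\ge q\,\omega(\mu/q)\ge q/2-\mu\tag{17}$$
gives $qN_1/2\le3kM+2k+\eta N_1$. Since $\eta\le q/4$, we conclude that
$$N_1\le16kM^2,\qquad\eta N_1\le kM^{-2},\qquad\mathbb E\sum_{\text{detected}}\chi_i\le3k.\tag{18}$$
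The maximal inequality for the non-negative martingales $\pi_{ij}$ and $1-\pi_{ij}$ gives $N_{r+1}\le\frac\eta{1-\eta}N_r$. Therefore
$$N_r\le16kM^{-r}\qquad(r\ge2).\tag{19}$$

**Step 5: undetected indices.** For these indices, (16) gives $\xi_i^+\le\sigma_J(A+\Delta_i)$. By (13) and (14), their contribution to (9) is at most
$$\sigma_J\,\mathbb E\sum_iqa_i(A+\Delta_i)\le\sigma_J\big(2k(A+u)+Ck\big)\le C\sqrt k.$$

**Step 6: detected indices.** Let $\mu_i$ belong to the times $T_i=T_i^1$. The $i$th term of (9) is at most
$$\big[qg_\lambda(\xi_i^+)-\mu_i\xi_i^++(\mu_i-q)\xi_i^-\big]+(\mu_i-\chi_i)\xi_i+(q-\chi_i)\xi_i^-.\tag{20}$$
By (10) and (18), the middle term contributes at most $\sqrt{3k}$.

For the bracket, let $\mathcal E_i$ be the event that $i$ is detected and one of the following holds:

- $\xi_i<0$;
- $\xi_i>0$, $T_i\ge1$ and $\Delta_i>u$.

On $\mathcal E_i$ the bracket is at most $|\mu_i-q||\xi_i|$. Moreover, (16) at time $T_i$ in the first case, or $T_i-1$ in the second, gives $|\xi_i|\le2\sigma_{T_i}(A+\Delta_i)$. By (13) and (18), we may apply (15) with $r=2$. These events contribute at most $C\sqrt{Bk}$.

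For a detected index outside $\mathcal E_i$, we have $\xi_i^+\le v\sigma_{T_i}$ with $v:=\sqrt{1+1/M}\,(A+u)$. This follows from (16) if $T_i\ge1$, and from $\xi_i\le5=\sqrt M\sigma_0$ if $T_i=0$. Taking $r=\mu_i/q$ in (7) and using (17), the bracket is at most $v^2\sigma_{T_i}^2\mathrm{kl}(\mu_i\|q)/\lambda$. By (12), these indices contribute at most
$$\frac{v^2B}{2\lambda}\le\frac{(\sqrt L+C\sqrt{\ell_0})^2}\lambda.$$
Here we used $v/\sqrt2\le\sqrt L+C\sqrt{\log M}$ and $\sqrt B\le1+C\sqrt{\ell_0/M}$.

It remains to bound the last term of (20). By (ii), $W_j\to W$ in $L^2$, so Lévy's zero–one law gives $\pi_{ij}\to\mathbf 1\{\xi_i>0\}$ almost surely. Thus only finitely many $T_i^r$ are finite. For a detected index, the last finite one has odd $r$ exactly when $\xi_i>0$. Consequently,
$$\xi_i^-\mathbf 1\{T_i^1<\infty\}=\sum_{r\ge2}(-1)^{r-1}\xi_i\mathbf 1\{T_i^r<\infty\}.$$
For $r\ge2$ and $T_i^r<\infty$, one implication of (16) applies at time $T_i^r$ and the other at time $T_i^r-1$. Hence $|\xi_i|\le2\sigma_{T_i^r}(A+\Delta_i)$. Apply Step 2 afresh to the times $(T_i^r)_i$. Then (10), (15) and (19) give
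$$\Big|\mathbb E\sum_{T_i^r<\infty}(q-\chi_i)\xi_i\Big|\le\sqrt{N_r}+C\sqrt{BrkM^{1-r}}.$$
The sum of these bounds over $r\ge2$ is at most $C\sqrt{Bk}$. Sum and expectation may be interchanged because $|\xi_i|\le5$ and $\sum_rN_r<\infty$. Since $B\le C\ell_0$, this proves (9). ∎

### D.3. From Selectors to I.I.D. Samples

We now prove Lemma 6. Both left sides are at most $4k$, so we may assume $\ell_0\le k$.

Suppose the claim in question fails with probability greater than $\delta$. A violation has $t<2$, and it persists if $t$ is raised slightly and $(\boldsymbol w,b)$ is perturbed by less. We can therefore choose a violating $(\boldsymbol w,b,t)$ from a fixed countable dense set, together with an optimal $a$, as a measurable function of the sample $S$.

Divide $[-1,1]\times[-2,2]$ into $8M^2$ squares of side $1/M$. There is a set $\mathcal B$ of violating samples, of probability at least $\delta/(8M^2)$, on which $(b,t)$ lies in a single square. Let $(b_0,t_0)$ be a corner of that square, and put $\tau=1+2/M$. For points $(\boldsymbol x_i,y_i)$, define
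$$W=\frac{(\boldsymbol w,\sqrt M(b-b_0),\sqrt M(t-t_0))}{\sqrt\tau},\qquad z_i=-\frac{(y_i\boldsymbol x_i,\,y_i/\sqrt M,\,1/\sqrt M)}{\sqrt\tau},\qquad c_i=-\frac{y_ib_0+t_0}\tau.$$
These obey the size bounds of Lemma 9. They satisfy $\langle W,z_i\rangle+c_i=\xi_i/\tau$, where from now on $\xi_i$ is the value of $f-t$ at the $i$th point. Since $g_\lambda(z)=\tau g_{\lambda/\tau}(z/\tau)$ and $\tau=1+O(1/M)$, inequality (9) holds for these $\xi_i$, with a larger $C$, whenever its three hypotheses do.

**Part (a).** Take $q=1/M$ and $n=mM$. Draw $n$ i.i.d. points from $P$ and independent selectors $\chi\sim\mathrm{Ber}(q)^n$, and let $N=\sum_i\chi_i$. An integer mean of a binomial law is also a median (Kaas & Buhrman, 1980), so $\Pr(N\le m)\ge1/2$. When $N\le m$, form $S$ from the selected points and $m-N$ fresh points.

Condition on $\{N\le m,\ S\in\mathcal B\}$. This event has probability at least $e^{-\ell_0}$, so the conditioned law has relative entropy at most $\ell_0$ from the original one. The chain rule gives the first hypothesis of Lemma 9. The second holds because $P_m(\xi>0)\le p$.

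Given $(\chi,S)$, the unselected points are still i.i.d. from $P$. Put $a_i=a(\boldsymbol x_i,y_i)$ on them, and $a_i=\mathbf 1\{\xi_i>0\}$ on the selected points. Then $\mathbb E\sum_iqa_i\le k+qk$, which gives the third hypothesis. Using $g_\lambda(z)\ge z-\lambda/2$ on the selected points, the conditional expectation of the sum in (9) given $(\chi,S)$ is at least
$$q(n-N)P[ag_\lambda(\xi^+)]-(1-q)\sum_i\chi_i\xi_i^+-\frac{q\lambda k}2
\ \ge\ (1-q)\,m\big(P[ag_\lambda(\xi^+)]-P_m[\xi^+]\big)-\frac{q\lambda k}2.$$
Since $1/(1-q)=1+O(1/M)$, (9) shows that the left side of (a) has mean at most $E_\lambda$ under the conditioned law, provided the constants in Lemma 6 are large enough. This contradicts $S\in\mathcal B$.

**Part (b).** Take $q=1/2$ and $n=2m$. When $N\le m$, let $S$ consist of the first $m$ unselected points, and condition as before. Now the selected points are i.i.d. from $P$ given $(\chi,S)$.

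Put $a_i=a(\boldsymbol x_i,y_i)$ on $S$, $a_i=\mathbf 1\{\xi_i>0\}$ on the selected points, and $a_i=0$ elsewhere. The three hypotheses hold, with $\mathbb E\sum_iqa_i\le k$. By $g_\lambda(z)\ge z-\lambda/2$, the conditional expectation of the sum in (9) is at least
$$\frac m2\big(P_m[a\xi^+]-P[\xi^+]\big)-\frac{\lambda k}2.$$
With $\lambda=\sqrt{2\Lambda/k}$, (9) shows that the left side of (b) has mean at most $2\sqrt{2k\Lambda}+C\sqrt{k\ell_0}$. This again contradicts $S\in\mathcal B$. ∎
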